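# Learning Mixtures of Mallows Models for Top-$k$ Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

The top-$k$ Mallows model describes noisy short lists drawn from a universe of $n$ items. Mixtures of these models were known to be learnable only when their centers are far apart. We learn mixtures of $t$ components with arbitrary centers using $n^{O(\log t)}$ samples and time, and we prove that $n^{\Omega(\log t)}$ samples are necessary. For full permutations and fixed $t$, by contrast, $O(\log n)$ samples suffice. We also determine the sample complexity of learning a single center up to a constant factor.

## 1 Introduction

People who report their favorite films or restaurants name a few items from a large catalog, and they rarely share one taste. A natural description of such data has several groups, each with its own ideal short list. The ideal lists often overlap heavily, and two groups may differ only in the order of a few items.

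Chierichetti, Dasgupta, Haddadan, Kumar, and Lattanzi [2] extended the Mallows model [10] to this setting. Their model has a central top-$k$ list, a decay parameter $\beta$, and a penalty $p$ for pairs that only one of two lists compares. One of their stated aims was a sample complexity that is polynomial in $k$ alone. They showed, for fixed $\beta$, that $O(n\log n)$ samples recover one center and that $O(nt\log(nt))$ samples recover a uniform mixture of $t$ well-separated centers.

The mixture algorithm clusters the samples. It needs each center to have more than $4\sqrt{3k\ln n/\beta}$ items that are missing from any other given center. This excludes similar tastes, and it is impossible unless $k>48\ln n/\beta$. It has remained unclear whether general mixtures are identifiable, and whether learning must pay for the size of the universe.

**Our contributions.** We answer both questions for every fixed $\beta>0$ and $p\ge0$. Our main result is that, with no separation assumption, the sample complexity of learning $t$ centers is $n^{\Theta(\log t)}$. More precisely, let $2\lfloor\log_2t\rfloor+3\le k<n/(2t)$. The number of samples needed to recover a uniform mixture lies between

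$$t^{-O(\log t)}\,n^{\lceil\log_2t\rceil/(1+p)}\qquad\text{and}\qquad t^{O(\log t)}\,n^{2\lfloor\log_2t\rfloor+4}\log n$$

(Theorems 8 and 10). The upper bound extends to arbitrary weights. For $k\ge6\lfloor\log_2t\rfloor+9$, we give an algorithm whose running time is also $n^{O(\log t)}$ (Theorem 9). The requirement on $k$ is nearly necessary, since identifiability can fail when $k=\Theta(\log t/\log\log t)$ (Theorem 12).

For a single center and every $k\le n/3$, we show that the sample complexity is

$$\Theta\Big(n^{1/(2+2p)}+ne^{-\beta(1+2p)k}\,\frac{\log n}{k}\Big),$$

and that the Condorcet rule used in the experiments of [2] attains it (Theorem 4). Thus exact recovery always costs a power of $n$, although $n\log n$ is the right bound only for bounded $k$.

The upper bounds for mixtures rest on an exact cancellation. By comparing an item with a dummy that belongs to no center, we obtain statistics whose mean is zero for every center that violates a prescribed pattern. The lower bound uses one component to mask the rare events that distinguish the others.

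**Related work.** Mixtures of Mallows models on full permutations were studied in [1, 3]. Liu and Moitra [9] learned any constant number of components in polynomial time, and Mao and Wu [11] reduced the sample complexity to $O(\log n)$ for a common decay parameter. De, O'Donnell, and Servedio [5] gave $n^{O(\log t)}$-time algorithms for other noise models on full permutations. They also found exceptional parameters at which Cayley–Mallows mixtures are not identifiable. In these works every sample contains every item.

For top-$k$ lists, Collas and Irurozki [4] treat two components with the same center, in the model that truncates a full Mallows permutation [7]. Haddadan and Ahmadian [8] generalize the model of [2] and study sampling and active learning of one center from choices. A choice can be simulated from a list, so our lower bounds also apply to the total number of choices observed. We know of no earlier guarantee for unseparated mixtures in the model of [2].

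Several of our tools have precedents. Grouping samples by their intersection with the center appears in [2, 8]. The use of Zagier's work [13] inside blocks of a permutation is due to [9]. The halving argument comes from population recovery [12] and was adapted to rankings in [5, 11]. The parity construction in our lower bound follows [11]; the masking component is new.

## 2 Preliminaries

A *top-$k$ list* is a word of $k$ distinct items of $[n]$. It ranks these items in order, above all other items, which it leaves tied. For $x\in\sigma$, let $\mathrm{pos}_\sigma(x)\in\{0,\dots,k-1\}$ be the number of items before $x$. Let $\sigma|_W$ be the subword formed by the items of $\sigma$ that lie in $W$.

The distance $K^{(p)}(\sigma,\tau)$ of [6] is a sum over the pairs of items in $\sigma\cup\tau$. A pair costs $1$ if the lists rank it oppositely, $p$ if exactly one list leaves it tied, and $0$ otherwise. With $q=e^{-\beta}$, the *top-$k$ Mallows model* with center $\sigma$ is

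$$\mathcal M_\sigma(\tau)\propto q^{K^{(p)}(\sigma,\tau)}.$$

The normalizing constant does not depend on $\sigma$. For a distribution $\nu$ on centers, the mixture is $\mathcal M_\nu=\sum_\sigma\nu(\sigma)\mathcal M_\sigma$.

The parameters $\beta>0$ and $p\ge0$ are fixed and known. The positive constants $c,C$, and those in asymptotic notation, depend only on $\beta,p$ and may change from line to line. We assume $k\le n/3$ and write $N=n-k$ and $(N)_d=N(N-1)\cdots(N-d+1)$. We use $[j]_q=1+q+\dots+q^{j-1}$ and the corresponding $q$-factorials and $q$-binomials. Note that $1\le\binom kd_q\le\prod_{i\ge1}(1-q^i)^{-1}\le C$.

Our bounds involve the quantities

$$\theta=2+2p,\qquad h=\min\Big\{k,\Big\lceil\frac{\ln n}{\beta\theta}\Big\rceil\Big\},\qquad\alpha=\frac{q^{-\theta h}}n,\qquad\rho=\alpha q^h.$$

We will see that a sample omits about $h$ items of its center and contains the last one with probability about $\rho$. The definitions give

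$$ch/n\le\rho\le\alpha\le C,\qquad\text{and}\qquad\alpha\ge1\ \text{ if }h<k.\tag{1}$$

The proofs are in the appendices.

## 3 Structure of a sample

### 3.1 Dropping, refilling, and shuffling

For a set $P$ of items of $\sigma$, let

$$\mathrm{cr}(P)=\sum_{x\in P}\mathrm{pos}_\sigma(x)-\binom{|P|}2.$$

This counts the pairs in which an item of $\sigma\setminus P$ precedes an item of $P$, so $\sum_{|P|=k-d}q^{\mathrm{cr}(P)}=\binom kd_q$. Put $a_d=(N)_d\,q^{(1+p)d^2-pd}/[d]_q!$. A *shuffle* of a word is a random reordering with probability proportional to $q^{\text{number of inversions}}$, that is, a classical Mallows sample.

**Lemma 1.** *The following process generates $\tau\sim\mathcal M_\sigma$.*

1. *Drop: choose a set $P\subseteq\sigma$ of survivors with probability proportional to $a_{k-|P|}\,q^{\mathrm{cr}(P)}$. Let $D=k-|P|$.*
2. *Refill: append to $\sigma|_P$ a uniformly random word of $D$ distinct newcomers from $[n]\setminus\sigma$. Call the result $\eta$.*
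3. *Shuffle: let $\tau$ be a shuffle of $\eta$.*

We call the last $h$ items of $\sigma$ its *fringe*. For a fringe item, let $j(x)=\mathrm{pos}_\sigma(x)-(k-h)$.

**Lemma 2.** *In the process of Lemma 1:*

*(i) $\Pr[D=h]\ge c$, $\Pr[D=h-1]\ge c\alpha$, and $\Pr[D=h+i]\le C^{|i|+1}\alpha^{-i}q^{i^2}$ for every integer $i$.*

*(ii) The set of surviving fringe items equals a given set $A$ with probability at most $C\prod_{x\in A}(C\alpha q^{j(x)})$.*

*(iii) Any $m\ge1$ given items all appear in $\tau$ with probability at most $(C\alpha)^m$.*

*(iv) If exactly $j$ items follow $x$ in $\sigma$, then $\Pr[x\in\tau]\ge c\min\{\alpha,\rho q^{-j}\}$.*

### 3.2 Undoing the shuffle

The word $\eta$ is easier to analyze than $\tau$, because its survivors are correctly ordered and precede all newcomers. We can estimate its statistics on a few items without bias, at a cost independent of $k$.

**Lemma 3.** *Let $W$ be a set of $m\le k$ items and let $f$ map orderings of $W$ to $[-1,1]$. There is a function $g$ on top-$k$ lists, computable in time $k^{O(m)}$, such that $|g|\le C^{m^2}$, $g(\tau)=0$ unless $W\subseteq\tau$, and*

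$$\mathbf E[g(\tau)]=f(\eta|_W)$$

*whenever $\tau$ is a shuffle of a top-$k$ list $\eta$ containing $W$.*

## 4 Reconstruction

### 4.1 Learning the center

Say that $x$ *beats* $y$ if more samples rank $x$ above $y$ than $y$ above $x$. The Condorcet rule sorts the items by their number of wins and returns the first $k$.

**Theorem 4.** *The number of samples needed to recover the center with probability $2/3$ is*

$$\Theta\Big(\frac{\log n}{h\rho}\Big)=\Theta\Big(n^{1/(2+2p)}+ne^{-\beta(1+2p)k}\,\frac{\log n}k\Big).$$

*The Condorcet rule attains this bound.*

### 4.2 Learning mixtures

Let $t\ge2$ and $L=\lfloor\log_2t\rfloor$. We recover the mixture from small patterns of presence, absence, and order.

A *test* $T=(W,u)$ consists of a set $W$ of items and a word $u$ of distinct items from $W$. A list $\sigma$ *passes* $T$ if $\sigma|_W=u$. Let $B=W\setminus u$ be the items required to be absent, and define the *size* $|T|=|u|+2|B|$. A test $(W',u')$ *extends* $T$ if $W\subseteq W'$ and $u'|_W=u$.

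Fix a size bound $M$ with $2\le M\le k-1$, and an item $o$, the *dummy*. All tests considered have size at most $M$ and avoid $o$. Write $B$ as a word in increasing order. If $u=u'y$ ends in the item $y$, define

$$f_T(\eta)=\mathbf 1[\,u'\,y\,o\,B\text{ is a subword of }\eta\,]-\mathbf 1[\,u'\,o\,y\,B\text{ is a subword of }\eta\,].$$

Subwords need not be contiguous. If $u$ is empty, let $f_T$ be the indicator of the subword $oB$. Apply Lemma 3 to $f_T$ on $W\cup\{o\}$, and divide the result by $\alpha^{(|W|+1)/2}$. Call this statistic $g_T$, and let

$$\Phi_T(\sigma)=\mathbf E_{\tau\sim\mathcal M_\sigma}[g_T(\tau)].$$

We extend $\Phi_T$ linearly to signed measures on centers, and suppress its dependence on $o$.

**Lemma 5.** *For every center $\sigma$ we have $\mathbf E[g_T^2]\le C^{M^2}$. If $o\notin\sigma$ and $\sigma$ does not pass $T$, then $\Phi_T(\sigma)=0$.*

The centers that pass a test can have very different means. What we need is that extending the test does not reduce any one mean too quickly.

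**Lemma 6.** *There is $\lambda=C^M\sqrt n$ such that the following holds whenever $o\notin\sigma$. The empty test has $\Phi_\emptyset(\sigma)\ge\lambda^{-2}$. If $T'$ extends $T$ and $\sigma$ passes $T'$, then $\Phi_{T'}(\sigma)\ge\lambda^{-(|T'|-|T|)}\Phi_T(\sigma)$.*

These two facts imply that small tests distinguish sparse mixtures. Let

$$\kappa=\tfrac12(4t)^{-(L+1)}\lambda^{-(M+2)}.$$

**Lemma 7.** *Let $\omega$ be a signed measure on at most $2t$ lists, none containing $o$. Suppose that $\sigma$ passes $T$ and $|T|+2L+2\le M$. Then some extension $T'$ of $T$ satisfies $|\Phi_{T'}(\omega)|\ge\kappa|\omega(\sigma)|$.*

**Theorem 8.** *Let $2L+3\le k<n/(2t)$ and $\epsilon,\delta\in(0,1)$, and let $\nu$ be any distribution on at most $t$ centers. From*

$$t^{O(\log t)}\,n^{2L+4}\,\epsilon^{-2}\log(n/\delta)$$

*samples of $\mathcal M_\nu$, one can find $\hat\nu$ with $\max_\sigma|\hat\nu(\sigma)-\nu(\sigma)|<\epsilon$, with probability at least $1-\delta$. In particular, these mixtures are identifiable for every $\beta>0$.*

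This estimator searches over all mixtures. For an efficient algorithm, we find the centers one at a time. Subtracting each discovered component would let errors accumulate, so we instead certify each new center by a linear program that refits the earlier weights.

**Theorem 9.** *Let $6L+9\le k<n/(2t)$, and suppose that $\nu$ has at most $t$ centers, each of weight at least $2\epsilon$. There is an algorithm that, with probability at least $1-\delta$, finds all the centers exactly and their weights to within $\epsilon$. It uses $t^{O(\log t)}n^{6L+10}\epsilon^{-2}\log(n/\delta)$ samples and runs in time $n^{O(\log t)}\mathrm{poly}(1/\epsilon,\log(1/\delta))$.*

### 4.3 Lower bounds for mixtures

Consider centers that differ only in the orientations of $m$ adjacent pairs at the end of the list. The mixtures over even and odd orientations can be distinguished only by a sample that meets every pair, which is rare. We add one center that ranks these pairs higher. Its samples meet the pairs more often and obscure the informative samples.

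**Theorem 10.** *Let $2L+3\le k<n/(2t)$, and put $R=ne^{-2\beta ph}\ge cn^{1/(1+p)}$. There are two uniform mixtures, on different sets of $t$ centers, such that distinguishing them with probability $2/3$ requires $t^{-O(\log t)}R^{\lceil\log_2t\rceil}$ samples.*

If $p=0$ or $k$ is bounded, then $R=\Theta(n)$. Combining Theorem 10 with Theorem 8 for $\epsilon=1/(3t)$ gives the following.

**Corollary 11.** *For $2\le t\le n^c$ and $2L+3\le k<n/(2t)$, the sample complexity of recovering a uniform mixture of $t$ top-$k$ Mallows models is $n^{\Theta(\log t)}$.*

On full permutations, Zagier's determinant formula [13] shows that the Mallows distributions with a common $\beta>0$ are linearly independent. The corresponding statement for top-$k$ lists is false.

**Theorem 12.** *For every $p\ge0$ and $k\equiv2\pmod4$, there is a $\beta>0$ with the following property. For every $n\ge3k$, two uniform mixtures on disjoint sets of $2^{k-1}k!$ centers generate the same distribution.*

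## 5 Conclusions

Mixtures of top-$k$ Mallows models can be learned without separation, at a cost of $n^{\Theta(\log t)}$ samples. We have not determined the constant in this exponent. As $t$ grows, our bounds on it differ by a factor of at most $2(1+p)$, and by a factor of $2$ when $p=0$ or $k$ is bounded. Closing this gap and allowing unknown, unequal decay parameters remain open.

## References

[1] P. Awasthi, A. Blum, O. Sheffet, and A. Vijayaraghavan. Learning mixtures of ranking models. In *NIPS*, 2014.

[2] F. Chierichetti, A. Dasgupta, S. Haddadan, R. Kumar, and S. Lattanzi. Mallows models for top-$k$ lists. In *NeurIPS*, 2018.

[3] F. Chierichetti, A. Dasgupta, R. Kumar, and S. Lattanzi. On learning mixture models for permutations. In *ITCS*, 2015.

[4] F. Collas and E. Irurozki. Concentric mixtures of Mallows models for top-$k$ rankings: sampling and identifiability. arXiv:2010.14260.

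[5] A. De, R. O'Donnell, and R. Servedio. Learning sparse mixtures of rankings from noisy information. arXiv:1811.01216.

[6] R. Fagin, R. Kumar, and D. Sivakumar. Comparing top $k$ lists. *SIAM J. Discrete Math.*, 17(1), 2003.

[7] M. Fligner and J. Verducci. Distance based ranking models. *J. Royal Statistical Society B*, 48(3), 1986.

[8] S. Haddadan and S. Ahmadian. Generalized top-$k$ Mallows model for ranked choices. In *NeurIPS*, 2025. arXiv:2510.22040.

[9] A. Liu and A. Moitra. Efficiently learning mixtures of Mallows models. In *FOCS*, 2018.

[10] C. Mallows. Non-null ranking models I. *Biometrika*, 44, 1957.

[11] C. Mao and Y. Wu. Learning mixtures of permutations: groups of pairwise comparisons and combinatorial method of moments. arXiv:2009.06784.

[12] A. Wigderson and A. Yehudayoff. Population recovery and partial identification. In *FOCS*, 2012.

[13] D. Zagier. Realizability of a model in infinite statistics. *Comm. Math. Phys.*, 147, 1992.

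## A Proofs for Section 3

### A.1 Proof of Lemma 1

*Proof.* Fix $\tau$, and let $P=\sigma\cap\tau$ and $d=k-|P|$. Let $I$ count the pairs of survivors that $\tau$ reverses, together with the pairs in which a newcomer precedes a survivor in $\tau$. Pairs of a dropped item and a survivor cost $\mathrm{cr}(P)$ in total. Each pair of a dropped item and a newcomer costs $1$. Each pair of two dropped items or two newcomers costs $p$. Hence

$$K^{(p)}(\sigma,\tau)=I+\mathrm{cr}(P)+(1+p)d^2-pd.\tag{2}$$

Summing over the $d!$ possible orders of the newcomers in $\eta$, the process outputs $\tau$ with probability proportional to

$$a_d\,q^{\mathrm{cr}(P)}\cdot\frac1{(N)_d}\cdot q^I[d]_q!=q^{K^{(p)}(\sigma,\tau)}.\qquad\square$$

### A.2 Proof of Lemma 2

*Proof.* For $0\le d<k$ we have $N-d\ge n/3$, and so

$$\frac{a_{d+1}}{a_d}=\frac{(N-d)q^{\theta d+1}}{[d+1]_q}=\Theta(nq^{\theta d})=\Theta\big(\alpha^{-1}q^{\theta(d-h)}\big).\tag{3}$$

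Multiplying these ratios and using $\theta\ge2$ gives, for $0\le h+i\le k$,

$$a_{h+i}/a_h\le C^{|i|}\alpha^{-i}q^{\theta i(i-1)/2}\le C^{|i|}\alpha^{-i}q^{i^2}.\tag{4}$$

(i) A positive $i$ occurs only if $h<k$, so (1) gives $\alpha^{-i}\le C^{|i|}$ in (4). Thus $\sum_da_d=\Theta(a_h)$. Since $\binom kd_q=\Theta(1)$, we get $\Pr[D=d]=\Theta(a_d/a_h)$. Now apply (3) and (4).

(ii) Let $m=|A|$, and suppose that $i$ items outside the fringe are dropped. Then $D=h+i-m$. Also, $\mathrm{cr}(P)$ equals the number of crossings within the first $k-h$ positions, plus $im+\sum_{x\in A}j(x)-\binom m2$. Summing over the first $k-h$ positions contributes a bounded $q$-binomial. By (4), the probability is at most

$$C\sum_iC^{i+m}\alpha^{m-i}\,q^{(i-m)^2+im-m^2/2}\prod_{x\in A}q^{j(x)}.$$

Here $(i-m)^2+im-m^2/2\ge i^2/2$, and $\alpha^{-i}\le1$ by (1). Summing over $i$ proves the claim.

(iii) If $h<k$, then $\alpha\ge1$ and there is nothing to prove. If $h=k$, the fringe is all of $\sigma$. Summing (ii) over supersets shows that $m_1$ given items of $\sigma$ survive with probability at most $C(C\alpha)^{m_1}$. Given $P$, any $m_2$ items outside $\sigma$ appear with probability at most $(k/N)^{m_2}\le(C\alpha)^{m_2}$.

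(iv) Take $d=h-1$. Each set $P$ of size $k-d$ has probability at least $c\alpha q^{\mathrm{cr}(P)}$. If $j\ge d$, choose the first $k-d$ items, which include $x$. Otherwise replace the last of them by $x$, which gives $\mathrm{cr}(P)=d-j$. $\square$

### A.3 Proof of Lemma 3

*Proof.* We use the following factorization in the group algebra of $S_j$, due to Zagier [13]. The element $\sum_\pi q^{\mathrm{inv}(\pi)}\pi$ is a product of elements $b_2,\dots,b_j$, each satisfying an identity of the form

$$b_i\prod_{s=1}^{i-1}(1-q^s\pi_{i,s})=\prod_{s=2}^{i}(1-q^s\pi'_{i,s}).$$

Here $\pi_{i,s},\pi'_{i,s}$ are permutations, and the products are taken in a suitable order. Expanding the inverses of the right-hand factors as geometric series gives $\|b_i^{-1}\|_1\le\prod_{s\ge1}\frac{1+q^s}{1-q^s}$. Since $[j]_q!\le C^j$, the shuffle of $j$ items has a convolution inverse of $\ell_1$ norm at most $C^j$.

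*Inverting within blocks.* Let $\Delta=\lceil8m/(1-q)^3\rceil$. Cut the positions into consecutive blocks of length $\Delta$, with a uniformly random offset and with the end blocks truncated. Let $\tau^\circ$ be $\tau$ with each block sorted according to $\eta$. Given the offset and the set of items in each block, the blocks of $\tau$ are independent shuffles of those of $\tau^\circ$.

Let $\Omega$ be the set of possible position vectors of $W$, and let $F:\Omega\to\mathbb R$. Apply the inverse above in each of the at most $m$ blocks that contain an item of $W$, and average over offsets. This gives a function $G$ of $\mathrm{pos}_\tau(W)$, not depending on $\eta$, with

$$\|G\|_\infty\le C^{m\Delta}\|F\|_\infty,\qquad\mathbf E[G]=\mathbf E[F(\mathrm{pos}_{\tau^\circ}(W))]=(QF)(\mathrm{pos}_\eta(W)).\tag{5}$$

Here $Q$ is the stochastic matrix on $\Omega$ that takes positions in $\eta$ to positions in $\tau^\circ$.

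*The matrix $Q$ is close to the identity.* Name the items by their positions in $\eta$. The set $A_s$ of the first $s$ items of $\tau$ has probability proportional to $q^{\sum_{i\in A_s}i}$. Exchanging two items $j<i$ gives $\Pr[i\in A_s,\ j\notin A_s]\le q^{i-j}$.

Let position $a$ lie in the untruncated block $\{s,\dots,e-1\}$. Item $a$ has position $a$ in $\tau^\circ$ provided that $A_s$ contains no item $i\ge a$ and $A_e$ contains every item $j\le a$. These conditions are vacuous when $s\le0$ and $e\ge k$, respectively. If the first fails, some $j<s$ is missing from $A_s$. If the second fails, some $i\ge e$ belongs to $A_e$. The total failure probability is therefore at most

$$\frac{q^{a-s+1}+q^{e-a}}{(1-q)^2}.$$

Its average over offsets is at most $2/(\Delta(1-q)^3)\le1/(4m)$. A union bound shows that every diagonal entry of $Q$ is at least $3/4$. Thus $\|Q-I\|_{\infty\to\infty}\le1/2$ and $\|Q^{-1}\|_{\infty\to\infty}\le2$.

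Regard $f$ as a function on $\Omega$, and take $F=Q^{-1}f$ in (5). The resulting $G$, extended by zero to lists not containing $W$, is the required $g$.

*Computation.* Let $H$ be the transition matrix on $\Omega$ from $\eta$ to $\tau$. The construction solves $Hg=f$ for every $f:\Omega\to\mathbb R$, so $H$ is invertible. A shuffle can be generated by repeatedly removing the remaining item of rank $i$ with probability proportional to $q^i$. The ranks of the items of $W$ form a Markov chain with $k^{O(m)}$ states. Hence $H$, and then $g=H^{-1}f$, can be computed in time $k^{O(m)}$. $\square$

## B Proofs for Section 4.1

### B.1 Proof of Theorem 4

*Proof.* The two expressions agree, as one checks separately for $k<\ln n/(\beta\theta)$ and $k\ge\ln n/(\beta\theta)$.

*Upper bound.* Take $S=\lceil C_0\log n/(h\rho)\rceil$ samples, with $C_0$ large. Then $S\rho\ge cC_0$ and $S\alpha\ge cC_0\log n$. It suffices that each $x\in\sigma$ beats every $y$ that $\sigma$ ranks below it.

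For such a pair, let $p_1$ and $p_2$ be the probabilities that a sample ranks $x$ above $y$ and $y$ above $x$. Exchanging $x$ and $y$ gives $p_2\le qp_1$ [2, Lemma 7]. Also $p_1+p_2\ge\Pr[x\in\tau]$. By the Chernoff bound, $x$ fails to beat $y$ with probability at most

$$\big(1-(\sqrt{p_1}-\sqrt{p_2})^2\big)^S\le\exp(-cS\Pr[x\in\tau]).\tag{6}$$

By Lemma 2(iv), the sum of (6) over pairs within $\sigma$ is at most

$$\sum_{j\ge0}(j+1)e^{-cS\rho q^{-j}}+k^2e^{-cS\alpha}\le1/10.$$

It remains to handle $y\notin\sigma$. Let $h_0$ be a large constant, chosen before $C_0$. If $h\le h_0$, then $S\rho\ge C_0\log n/h_0$, and a union bound of (6) over all pairs suffices.

Suppose that $h>h_0$. By the Chernoff bound and the same sum, with probability $9/10$ every item of $\sigma$ appears at least $r=cS\rho$ times. An outside item appears in one sample with probability $\mathbf E[D]/N\le Ch/n\le Chq^h\rho$. It therefore appears at least $r/2$ times with probability at most

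$$(Chq^h)^{r/2}\le q^{hr/4}\le n^{-4}.$$

An item appearing at least $r$ times beats any item appearing fewer than $r/2$ times. A union bound completes this part.

*Lower bound.* Fix the first $k-1$ items, and let $\sigma_z$ end in $z$. There are $N+1$ choices of $z$. For $z\ne z'$,

$$\mathrm{KL}(\mathcal M_{\sigma_z}\|\mathcal M_{\sigma_{z'}})=\beta\,\mathbf E_{\sigma_z}\big[K^{(p)}(\sigma_{z'},\tau)-K^{(p)}(\sigma_z,\tau)\big].$$

By symmetry, the difference vanishes unless $\tau$ contains $z$ or $z'$. Only pairs involving $z$ or $z'$ contribute to it, and a pair whose other member is a surviving common item costs the same under both centers. So the difference is at most $C(D+1)$.

Given $D=d$, the item $z'$ appears with probability $d/N$. The item $z$ survives with probability at most $Cq^d$, and never if $d=k$. By Lemma 2(i) and (1), the divergence is at most

$$C\sum_{d<k}\Pr[D=d](d+1)q^d+Ch^2/n\le Ch\rho.$$

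For the sum, we used that $\alpha=\Theta(1)$ if $h<k$, and that only $d\le h-1$ occurs if $h=k$. Fano's inequality now shows that $\Omega(\log n/(h\rho))$ samples are required. $\square$

## C Proofs for Section 4.2

### C.1 Proof of Lemma 5

*Proof.* Before normalization, the statistic is bounded by $C^{M^2}$ and vanishes unless all $|W|+1$ of its items appear. Lemma 2(iii) gives the second moment bound.

By Lemma 3, $\Phi_T(\sigma)=\alpha^{-(|W|+1)/2}\,\mathbf E[f_T(\eta)]$. Suppose that $o\notin\sigma$ and $u=u'y$. If $y\notin\sigma$, exchanging $y$ and $o$ preserves the law of $\eta$ and negates $f_T$, so the mean is zero.

If $y\in\sigma$, then $o$ cannot precede $y$ in $\eta$, so the second indicator vanishes. For the first indicator to be one, all of $u'$ must precede the survivor $y$, and all of $B$ must follow the newcomer $o$. Thus $u$ consists of survivors and $B$ of newcomers, which forces $\sigma$ to pass $T$. The same conclusion holds when $u$ is empty. $\square$

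### C.2 Proof of Lemma 6

*Proof.* Write $r=|u|$, $b=|B|$, and $F_T=\mathbf E[f_T(\eta)]$. Since $\sigma$ passes $T$, the preceding proof shows that $F_T$ is the total mass of the following measure on survivor sets:

$$\mu(P)=\Pr[P]\cdot\mathbf 1[u\subseteq P]\cdot\binom{k-|P|}{b+1}\Big/(N)_{b+1}.$$

In particular $F_\emptyset=\mathbf E[D]/N\ge c/n$, which gives the first claim. For the second, it suffices to add one item $x$ to $W$. In that case $r+b+1\le M\le k-1$.

*The number of dropped items under $\mu$.* Let $\mu_d$ be the mass on $D=d$. It is positive exactly for $b+1\le d\le k-r$. With $\ell=k-d$,

$$\mu_d\propto a_d\,q^{-\binom\ell2}\,e_{\ell-r}\binom d{b+1},$$

where $e_j$ is the $j$th elementary symmetric polynomial in the numbers $q^{\mathrm{pos}_\sigma(z)}$, $z\in\sigma\setminus u$. The last member of a $j$-set has position at least $j-1$, so $e_j\le e_{j-1}q^{j-1}/(1-q)$. Together with (3), this gives

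$$\mu_{d+1}/\mu_d\ge cnq^{\theta d+r}=c\alpha^{-1}q^{r-\theta(h-d)}\qquad(b+1\le d<k-r).\tag{7}$$

Choose an integer constant $C_1\ge1$ so that (7) is at least $2$ whenever $d<h-C_1M$. Let $d_0=\max\{b+2,\ h-C_1M\}$, and note that $d_0\le k-r$. If $d_0>b+2$, the masses at least double at each step up to $d_0$. If $d_0=b+2$, then (7) gives $\mu_{b+2}\ge C^{-M}\mu_{b+1}$. In both cases,

$$\mu(D\ge d_0)\ge C^{-M}F_T.\tag{8}$$

*Adding an absent item.* Adding $x$ to $B$ multiplies $\mu(P)$ by $\frac{d-b-1}{(b+2)(N-b-1)}$. This is at least $\frac1{(b+2)n}$ when $d\ge d_0$. By (8) and $\alpha\le C$, we obtain $\Phi_{T'}(\sigma)\ge C^{-M}n^{-1}\Phi_T(\sigma)$. The size has increased by $2$.

*Adding a present item.* Adding $x$ to $u$ gives $F_{T'}=\mu(x\in P)$. Suppose that $x\notin P$, $\mu(P)>0$, and $d=k-|P|\ge d_0$. Inserting $x$ changes $\mathrm{cr}(P)$ by $\mathrm{pos}_\sigma(x)-|P|\le d-1$. Hence

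$$\frac{\mu(P\cup\{x\})}{\mu(P)}\ge\frac{a_{d-1}}{a_d}\,q^{d-1}\,\frac{d-b-1}d\ge\frac{c\,q^{-(\theta-1)d}}{(b+2)n}\ge C^{-M}\rho.$$

Insertion is injective, so $\mu(D\ge d_0)\le(1+C^M/\rho)F_{T'}$. By (8), $F_{T'}\ge C^{-M}\rho F_T$. Since $\rho/\sqrt\alpha=n^{-1/2}q^{-ph}\ge n^{-1/2}$, we obtain $\Phi_{T'}(\sigma)\ge C^{-M}n^{-1/2}\Phi_T(\sigma)$. The size has increased by $1$. $\square$

### C.3 Proof of Lemma 7

*Proof.* Assume that $\omega(\sigma)\ne0$. Call a list *live* if it is in the support of $\omega$ and passes the current test. By Lemma 5, only live lists contribute to the mean. Let $v(T)=\max_\pi|\omega(\pi)|\Phi_T(\pi)$. By Lemma 6, initially $v(T)\ge\lambda^{-|T|-2}|\omega(\sigma)|$.

Let $\pi$ attain the maximum. If every other list contributes at most $v(T)/(4t)$ in absolute value, then $|\Phi_T(\omega)|\ge v(T)/2$, and we stop.

Otherwise, let $\pi'\ne\pi$ contribute more than this. Either some item belongs to exactly one of $\pi,\pi'$, or they contain the same items and reverse some pair. Add that item or pair to $W$. The restrictions of $\pi$ and $\pi'$ define two different extensions, each of size at most $|T|+2$. No list passes both, so one of them, $T'$, retains at most half of the live lists. It retains $\pi$ or $\pi'$, so Lemma 6 gives

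$$v(T')\ge\lambda^{-(|T'|-|T|)}\,v(T)/(4t).$$

Repeat with $T'$. At least one list remains live, so there are at most $\lfloor\log_2(2t)\rfloor=L+1$ steps. The size stays at most $M$, and the final test satisfies the bound. $\square$

### C.4 Proof of Theorem 8

*Proof.* Take $M=2L+2$ and $\xi=\kappa\epsilon/3$. There are $n^{O(M)}$ choices of a dummy and a test. By Lemma 5 and the median-of-means estimator, with probability $1-\delta$ we can estimate every $\Phi_T(\nu)$ to within $\xi$ using

$$C^{M^2}\xi^{-2}\log(n/\delta)=t^{O(\log t)}\,n^{M+2}\,\epsilon^{-2}\log(n/\delta)\tag{9}$$

samples. Output any distribution $\hat\nu$ on at most $t$ centers whose means are within $\xi$ of all the estimates. The true $\nu$ qualifies.

Since $n>2tk$, some item $o$ lies outside all the centers of $\nu$ and $\hat\nu$. For this dummy, every test has $|\Phi_T(\nu-\hat\nu)|\le2\xi<\kappa\epsilon$. Apply Lemma 7 with the empty test. $\square$

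### C.5 Proof of Theorem 9

*Proof.* Take $M=6L+8$ and $\xi=\kappa\epsilon/3$. Obtain estimates as in (9), and assume that they are all accurate. Let $X$ be the set of true centers. For now, suppose that we have a dummy $o$ outside all of them. The algorithm maintains a set $X'$ of discovered centers, initially empty, and repeats two steps.

*Generating candidates.* A list avoiding $o$ is determined by its restrictions to the pairs $\{x,y\}\subseteq[n]\setminus\{o\}$. For each test $T=(W,u)$ of size at most $M-4$, propose these restrictions in two ways.

(a) Among the extensions of $T$ to $W\cup\{x,y\}$, take one with the largest estimate, and restrict it to $\{x,y\}$.

(b) Take the restriction shared by a strict majority of the members of $X'$ that pass $T$, if there is one.

Whenever the proposals of one rule are the restrictions of a top-$k$ list avoiding $o$, that list is a candidate.

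*Certifying a candidate.* For each candidate $\sigma\notin X'$ and each test $T_0$ of size at most $2L$ that $\sigma$ passes, solve the following linear program. Find real weights $\hat\nu$ on $X'\cup\{\sigma\}$, with $\hat\nu(\sigma)\ge2\epsilon$, such that $\Phi_T(\hat\nu)$ is within $\xi$ of its estimate for every extension $T$ of $T_0$. If some program is feasible, add its $\sigma$ to $X'$ and begin the next round. Stop when none is feasible or $|X'|=t$.

*Only true centers are added.* Suppose that $X'\subseteq X$ and the program for $(\sigma,T_0)$ is feasible. Then $\nu-\hat\nu$ is supported on at most $t+1\le2t$ lists. Its mean on every extension of $T_0$ is at most $2\xi$ in absolute value. Lemma 7 gives $|\nu(\sigma)-\hat\nu(\sigma)|<\epsilon$, so $\sigma\in X$.

*A center is added whenever $X'\ne X$.* Apply the splitting step from Lemma 7 to $X\setminus X'$, always retaining the smaller side. After at most $L$ steps, we have a test $T_0$ of size at most $2L$ that exactly one undiscovered center $\sigma$ passes. By Lemma 5, the true weights make the program for $(\sigma,T_0)$ feasible. It remains to show that $\sigma$ is a candidate.

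Start from $T=T_0$. Suppose that some members of $X'$ pass $T$, and that on some pair at most half of them agree with $\sigma$. Add this pair to $W$, extending $T$ according to $\sigma$. This can happen at most $L+1$ times, so the final size is at most $2L+4(L+1)=M-4$.

If some members of $X'$ pass the final $T$, then on every pair a strict majority of them agree with $\sigma$. Rule (b) then produces $\sigma$. Otherwise $\sigma$ is the only true center that passes $T$. For each pair, the extension passed by $\sigma$ has mean at least $2\epsilon\lambda^{-(M+2)}>2\xi$, and the other extensions have mean zero. Rule (a) then produces $\sigma$.

*Choosing the dummy and the weights.* Run the procedure for every $o\in[n]$. More than half of the items lie outside all the centers, so the majority output is $X$. Choose a dummy outside these centers, and fit weights on $X$ to within $\xi$ of all its estimates. By Lemma 7, the weights are correct to within $\epsilon$.

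For the running time, take $q$ and $q^p$ to be rational, and replace the normalizer $\sqrt\alpha$ by a rational within a factor of two, which affects only the constants. The statistics are computed by Lemma 3, and their means by the formula for $\mu_d$ in C.2. There are $n^{O(M)}$ linear programs, each with at most $t+1$ variables and $n^{O(M)}$ constraints. $\square$

## D Proofs for Section 4.3

### D.1 Proof of Theorem 10

*Proof.* The bound on $R$ follows from $h\le\ln n/(\beta\theta)+1$. Let $m=\lceil\log_2t\rceil$, so that $2^{m-1}+1\le t$ and $k\ge2m+1$. If $h\le2m$, then $h<k$, and (1) gives $R\le n\le C^m$. The claim is then trivial, so assume that $\Delta=h-2m\ge1$.

Choose a word $H$ of length $k-h$, a word $Y$ of length $\Delta$, and $m$ pairs of items, all disjoint. For $s\in\{0,1\}^m$, let $Z_s$ list the pairs consecutively, with pair $i$ reversed when $s_i=1$. Set

$$\sigma_s=H\,Y\,Z_s,\qquad\sigma_*=H\,Z_0\,Y.$$

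The centers of $\nu_0$ include the $\sigma_s$ with $|s|$ even, and those of $\nu_1$ include the $\sigma_s$ with $|s|$ odd. Both also contain $\sigma_*$ and the same $t-2^{m-1}-1$ further lists. All weights are $1/t$. Then

$$\mathcal M_{\nu_0}(\tau)-\mathcal M_{\nu_1}(\tau)=\frac1t\sum_s(-1)^{|s|}\mathcal M_{\sigma_s}(\tau).$$

If $\tau$ misses both items of some pair, exchanging them fixes $\tau$ and negates the sum. So the difference is supported on the event $E$ that $\tau$ meets every pair. By Cauchy–Schwarz and $\mathcal M_{\nu_1}\ge\mathcal M_{\sigma_*}/t$,

$$\chi^2(\mathcal M_{\nu_0}\|\mathcal M_{\nu_1})\le4^m\max_s\ \mathbf E_{\sigma_s}\Big[\mathbf 1_E\;q^{K^{(p)}(\sigma_s,\tau)-K^{(p)}(\sigma_*,\tau)}\Big].\tag{10}$$

The lists $\sigma_s$ and $\sigma_*$ have the same items. They disagree only on pairs from $Y\times Z_s$ and on at most $m$ pairs within $Z_s$. Let $a=|\tau\cap Y|$. On $E$, at least $m$ items of $Z_s$ are ranked above each of the $\Delta-a$ missing items of $Y$. At most $2ma$ pairs have their $Y$-item ranked above their $Z_s$-item. The exponent in (10) is therefore at least

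$$m(\Delta-a)-2ma-m=m(\Delta-1)-3ma.$$

The fringe of $\sigma_s$ is $YZ_s$. Summing Lemma 2(ii) over the sets that meet every pair gives

$$\mathbf E_{\sigma_s}\big[\mathbf 1_E\,q^{-3ma}\big]\le C\prod_{j=0}^{\Delta-1}\big(1+C\alpha q^{j-3m}\big)\cdot\big((1+C\alpha q^\Delta)^2-1\big)^m\le C^{m^2}(\alpha q^\Delta)^m.$$

Here the first $3m$ factors of the product are each at most $C^m$, and the remaining factors have a bounded product. Since $\Delta=h-2m$, we conclude that

$$\chi^2(\mathcal M_{\nu_0}\|\mathcal M_{\nu_1})\le C^{m^2}(\alpha q^{2h})^m=C^{m^2}R^{-m}.$$

The KL divergence between $S$ independent samples from the two mixtures is at most $S$ times this quantity. By Pinsker's inequality, distinguishing them requires $S\ge C^{-m^2}R^m$. $\square$

### D.2 Proof of Theorem 12

*Proof.* Fix disjoint pairs $\{x_i,y_i\}$ for $i\in[k]$. Consider the $2^kk!$ lists containing one item from each pair. Give each the sign $(-1)^d$, where $d$ is its number of $y$-items. The two mixtures are uniform on the positive and the negative lists. They coincide if

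$$\Psi(\tau)=\sum_\sigma\mathrm{sign}(\sigma)\,q^{K^{(p)}(\sigma,\tau)}$$

vanishes for every $\tau$.

Exchanging $x_i$ and $y_i$ negates $\Psi$, and permuting the pairs preserves it. Hence $\Psi(\tau)=0$ if $\tau$ misses a pair. Otherwise $\tau$ contains exactly one item from each pair, and $\Psi(\tau)=\pm\psi(\beta)$, where $\psi(\beta)=\Psi(x_1\cdots x_k)$.

To compute $\psi$, choose the retained $x$-items, their order, the positions of the $y$-items, and the order of the $y$-items. By (2),

$$\psi(\beta)=\sum_{d=0}^k(-1)^d\,d!\,\binom kd_q^2\,[k-d]_q!\;q^{(1+p)d^2-pd}.$$

This tends to $1$ as $\beta\to\infty$. By continuity, it suffices to show that it is negative for small $\beta>0$.

Near zero, $\ln([j]_q/j)=\sum_{i\ge1}c_i(j^i-1)\beta^i$ for absolute constants $c_i$, with $c_1=-1/2$. Consequently,

$$\psi(\beta)=\frac{([k]_q!)^2}{k!}\sum_{d=0}^k(-1)^d\binom kd\exp\Big(\sum_{i\ge1}\beta^iP_i(d)\Big),$$

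where $P_i$ is a polynomial of degree at most $i+1$, and

$$P_1(d)=\frac{d(d-1)}2+\frac{(k-d)(k-d-1)}4-(1+p)d^2+pd.$$

The leading coefficient of $P_1$ is $-(p+1/4)$. Since $i+1<2i$ for $i\ge2$, the coefficient of $\beta^j$ in the exponential has degree $2j$ in $d$, with leading coefficient $(-p-1/4)^j/j!$. The alternating binomial sum annihilates polynomials of degree less than $k$, and it sends $d^k$ to $k!$ because $k$ is even. Therefore

$$\psi(\beta)=\frac{(k!)^2}{(k/2)!}\big(-(p+\tfrac14)\beta\big)^{k/2}+O_{k,p}(\beta^{k/2+1}).$$

Since $k/2$ is odd, this is negative for small $\beta>0$. The function $\psi$ does not depend on $n$, so neither does its root. $\square$
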